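\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{meta}{Meta-algorithm}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathbf F}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\TP}{\mathrm{2P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two Function Values Match Full Information\\ for Every Class of Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much an agent in online convex optimization loses by seeing two values of each loss instead of the whole function. Existing reductions answer this for classes defined by convexity or strong convexity. We answer it for an arbitrary class of Lipschitz convex functions on a convex body in $\mathbb R^d$. For static, adaptive, switching and dynamic regret, the minimax regret with two-point feedback is within a factor $\mathrm{poly}(d,\log T)$ of the minimax regret with full information, after adding the number of pieces or the path-length of the comparator. The same holds with one subgradient at the played point. The proof determines the minimax rate of every class from a geometric condition on pairs of points. One consequence is two-point dynamic regret of order $T^{1/3}P^{2/3}$ for exp-concave and mixable losses on any convex body. We also show that the equivalence fails for arbitrary comparator sets, already in dimension three.
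\end{abstract}

\section{Introduction}

An online optimization problem is specified by a class $\F$ of losses, a set of comparators, and a type of feedback. A basic question is how much the feedback matters. The work of Agarwal, Dekel and Xiao \cite{ADX} suggests that it matters little once the agent can evaluate each loss at two points.

Pedramfar and Aggarwal \cite{PA} turned this principle into meta-algorithms that apply to static, adaptive and dynamic regret. Each of their reductions passes through a different problem. Their Theorem~3 replaces $\F$ by its linear or isotropic quadratic minorants. Their Theorem~8 needs a base algorithm that tolerates arbitrary bounded unbiased noise in the gradients. This preserves the rate for the class of all convex, or all strongly convex, functions. But a class can be easy for other reasons. Its losses may be curved only along their gradients, or the curvature may come from the domain, or it may vary with location and scale. Linearization and gradient noise can destroy all of these.

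We prove that the principle holds for \emph{every} class. Write $\R^{\FI}$ and $\R^{\TP}$ for the minimax regret over $\F$ with full information and with two-point feedback, and normalize the diameter and the Lipschitz constant to one. Our main result, Theorem~\ref{thm:main}, includes the bounds
\begin{align*}
\R^{\TP}&\le Cd^2\log T\,\bigl(\R^{\FI}+d\log T\bigr)
&&\text{for static and adaptive regret,}\\
\R^{\TP}&\le Cd^5\log^4T\,\bigl(\R^{\FI}+P\bigr)
&&\text{for dynamic regret with path-length }P\ge2,
\end{align*}
where $C$ is an absolute constant. No smoothness, parametrization or closure property of $\F$ is assumed. The argument has three steps, and a fourth result marks its limit.

\textbf{(i)} Theorem~\ref{thm:mid} converts any full-information guarantee into geometry. For every two points there is a third, which we call a midpoint, whose loss improves on their average simultaneously for all $f\in\F$, up to a small slack. For dynamic regret, the improvement depends on the distance between the points.

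\textbf{(ii)} Theorem~\ref{thm:finite} converts midpoints into a two-point algorithm for static, adaptive and switching regret. A fixed point of the midpoint map yields quadratic minorants that can be estimated from one directional derivative.

\textbf{(iii)} Theorem~\ref{thm:dyn} does the same for dynamic regret, and is the main technical step. A comparator of bounded path-length moves at many scales at once, and the agent must learn its small movements without knowing its coarse position. We construct one exploration ellipsoid that serves all scales. A symmetry identity prevents noise along its long axes from entering the estimates at small scales.

\textbf{(iv)} The framework of \cite{PA} allows arbitrary comparator sets. Theorem~\ref{thm:limit} shows that the equivalence fails at that level of generality: full information can give regret at most $1$ while two-point feedback forces $\Omega(T^{1/6})$.

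These results concern minimax regret against oblivious adversaries. As the definition of minimax regret allows, the algorithms know $\F$ and the comparator set. Their running time is exponential in $d$.

\medskip\noindent\textbf{Related works:}
Two-point feedback gives static regret of order $\sqrt T$ for convex losses and $\log T$ for strongly convex losses \cite{ADX,DJWW,Shamir17,PA,Ye}, and dynamic regret of order $\sqrt{T(1+P)}$ for convex losses \cite{ZWZZ}. With one noisy value, even strongly convex quadratics force regret $\sqrt T$ \cite{Shamir13}. With gradients or full information, the dynamic rate $T^{1/3}P^{2/3}$ for curved losses is due to \cite{BW}; see also \cite{ZZS,WYY}. All these results concern particular classes.

General classes have been studied with full information. Our midpoint condition is an approximate, two-point form of mixability \cite{Vovk,vE}. The proof of Theorem~\ref{thm:mid} quantifies the observation of \cite{AABR} that two distinct minimizers of an expected loss force large regret. Optimal rates for every proper loss in forecasting are obtained in \cite{FLMS}. We know of no earlier comparison of two-point and full-information feedback that holds for every convex class, and no earlier characterization of path-length dynamic regret in this generality.

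We use fixed share \cite{HW} and exponential weights on a multiscale tree, in the spirit of \cite{CGGG,CL}. The idea of a minorant whose curvature pays for exploration comes from bandit convex optimization \cite{BEL,LG}. Our ellipsoid is a martingale variant of Lewis' position for subspaces of $L_1$ \cite{Lewis}.

\section{Background and Notations}

The norm is Euclidean and $\Ball$ is the closed unit ball. The domain $\K\subset\mathbb R^d$ is compact and convex, with diameter at most $1$. By passing to its affine hull, we assume that it contains a ball $x_\circ+2r_\circ\Ball$ with $r_\circ>0$. No bound depends on $r_\circ$. A \emph{function class} $\F$ is any nonempty set of convex $1$-Lipschitz functions on $\K$.

The horizon is $T\ge3$. We put $J=\lceil\log_2T\rceil$ and $r_j=2^{-j}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Whenever an algorithm selects points from a compact set, it takes the lexicographically smallest choice.

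\section{Problem Setup}

An oblivious adversary fixes $f_1,\dots,f_T\in\F$. The agent may randomize. We consider three types of feedback.
\begin{itemize}
\item \emph{Full information} ($\FI$): the agent plays $x_t\in\K$, pays $f_t(x_t)$, and sees the entire function $f_t$.
\item \emph{Semi-bandit} ($\SB$): it plays $x_t$, pays $f_t(x_t)$, and sees one subgradient of $f_t$ at $x_t$.
\item \emph{Two-point} ($\TP$): it plays two points of $\K$ simultaneously, sees their two values, and pays their average.
\end{itemize}
Both evaluations are charged, as in \cite{ADX}. Our upper bounds therefore also hold in the model of \cite{PA}, where queries are free.

The regret against $u=(u_1,\dots,u_T)$ is the expected total payment minus $\sum_tf_t(u_t)$. For a feedback type $\bullet$ and $\U\subseteq\K^T$, let $\R^\bullet(\F,\U)$ be the infimum over agents of the supremum of the regret over adversaries and $u\in\U$. Full information can simulate the other two types, so $\R^{\FI}\le\min\{\R^{\SB},\R^{\TP}\}$.

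We use the comparator sets
\[
\U^{\rm sw}_S=\Bigl\{u:1+\sum_{t<T}\mathbf 1[u_t\ne u_{t+1}]\le S\Bigr\},
\qquad
\U^{\rm dyn}_P=\Bigl\{u:\sum_{t<T}\|u_t-u_{t+1}\|\le P\Bigr\},
\]
where $1\le S\le T$ is an integer. They define \emph{switching} and \emph{dynamic} regret. \emph{Static} regret is the case $S=1$. \emph{Adaptive} regret is the largest expected regret against a fixed point on an interval of rounds.

\section{Re-statement of Previous Results: Two values to a derivative, and fixed share}\label{sec:tools}

We record two standard tools, with proofs. The first is a form of the two-scale smoothing in \cite{DJWW}.

Fix a small $\tau\in(0,1)$. Let $Z$ be uniform on an ellipsoid $x+B\Ball$, where $B$ is positive definite and $x+2B\Ball\subseteq\K$. To \emph{probe at $Z$ in direction $v$}, where $v$ is independent of $Z$, take $h>0$ with $h\|B^{-1}v\|\le\tau$, play $Z$ and $Z+hv$, and compute
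\[
o=\bigl(f(Z+hv)-f(Z)\bigr)/h.
\]

\begin{lemma}\label{lem:probe}
The payment for a probe is at most $f(Z)+\tau$. Moreover, $|o|\le\|v\|$ and $\E|o-\ip{\nabla f(Z)}v|\le d\tau\|v\|$.
\end{lemma}
\begin{proof}
The first two claims follow from the Lipschitz property. Almost surely $f$ is differentiable at both points, and then
$\ip{\nabla f(Z)}v\le o\le\ip{\nabla f(Z+hv)}v$.
The laws of $Z$ and $Z+hv$ are within total variation $1-(1-\tau/2)^d\le d\tau/2$. Hence the expectations of the two outer terms differ by at most $d\tau\|v\|$.
\end{proof}

With semi-bandit feedback, the agent plays $Z$ and obtains $o=\ip{\nabla f(Z)}v$ exactly. Thus each algorithm below works with both types of feedback.

Our loss estimates are $o$ or $o^2$, with $|o|\le4$, times coefficients bounded by a polynomial in $d$ and $T$. The learning rates obey such a bound as well. By Lemma~\ref{lem:probe}, replacing $o$ by $\ip{\nabla f(Z)}v$ changes each first or second moment in the analysis by at most $\tau\,\mathrm{poly}(d,T)$. We take $\tau$ so small that these errors, and all other terms proportional to $\tau$, total at most $1$. Accordingly, we compute moments with the exact derivative and add $1$ to the regret. Pathwise bounds use only $|o|\le\|v\|$.

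The second tool is from \cite{HW}. Given a distribution $p$ on $N$ elements, losses $X$ and a rate $\eta$, a \emph{fixed-share step} computes the \emph{mix loss} $\Phi$ and the next distribution $p^+$:
\[
\Phi=-\frac1\eta\log\E_pe^{-\eta X},
\qquad
p^+(i)=\Bigl(1-\frac1T\Bigr)p(i)e^{\eta(\Phi-X(i))}+\frac1{NT}.
\]

\begin{lemma}\label{lem:share}
Starting from the uniform distribution, for every element $i$ and interval $I$ of rounds,
\[
\sum_{t\in I}(\Phi_t-X_t(i))\le\frac{\log(NT)+2}\eta.
\]
If $\eta|X|\le1$, then $\E_pX-\eta\E_pX^2\le\Phi\le\E_pX$.
\end{lemma}
\begin{proof}
We have $\eta(\Phi_t-X_t(i))\le\log(p_{t+1}(i)/p_t(i))+2/T$ and $1/(NT)\le p_t(i)\le1$. Summing gives the first claim. The second follows from Jensen's inequality and $e^{-s}\le1-s+s^2$ for $|s|\le1$.
\end{proof}

\section{Full information regret to midpoints}

\begin{definition}
A point $m\in\K$ is a \emph{$(\lambda,\eps)$-midpoint} of $y,z\in\K$ if
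\[
f(m)\le\frac{f(y)+f(z)}2-\lambda\bigl(f(y)-f(z)\bigr)^2+\eps
\qquad\text{for every }f\in\F.
\]
Here $\lambda>0$ and $\eps\ge0$. The class satisfies $\mathrm M(\lambda,\eps)$ if every pair has a $(\lambda,\eps)$-midpoint. It satisfies $\mathrm M^*(\kappa,\eps)$ if every pair $y\ne z$ has a $\bigl(1/(\kappa\|y-z\|),\eps\bigr)$-midpoint.
\end{definition}

A midpoint may be far from the segment $[y,z]$. This is how the definition captures, for example, curvature of the domain.

\begin{theorem}\label{thm:mid}
Let $\F$ be any function class.
\begin{enumerate}
\item[(a)] With $Q=\R^{\FI}(\F,\U^{\rm sw}_S)+S$, the class satisfies $\mathrm M\bigl(S/(2048Q),\,Q/T\bigr)$.
\item[(b)] With $P\ge2$ and $Q=\R^{\FI}(\F,\U^{\rm dyn}_P)+P$, it satisfies $\mathrm M^*\bigl(4096Q/P,\,2Q/T\bigr)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mid}. From here on, the algorithms use the class only through its midpoints.

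\section{Midpoints to static, adaptive and switching regret}

Let $G=\{2,1,\frac12,\dots,2^{-J}\}$ and $n=|G|=J+2$. For $|s|\le2$, let $[s]$ be the smallest element of $G$ that is at least $|s|$.

\begin{meta}[Midpoints to two-point feedback]\label{alg:finite}
The inputs are a finite set $\U\subset\K^T$ and a class satisfying $\mathrm M(\lambda,\eps)$. Replace $\lambda$ by $\min\{\lambda,1/(5dn)\}$, set $\eta=\lambda/(5d)$, and let $\pi$ be uniform on $\U$. In round $t$:
\begin{enumerate}
\item Find $x\in\K$ and $(\lambda,\eps)$-midpoints $m(u)$ of $x,u_t$ such that $x=\E_{u\sim\pi}m(u)$. Put $\phi(u)=2(m(u)-x)$. Use coordinates in an orthonormal eigenbasis $e_1,\dots,e_d$ of $\E_\pi\phi\phi^\top$.
\item Draw $Z\in(1-\tau)x+\tau(x_\circ+r_\circ\Ball)$, indices $i,k\in\{1,\dots,d\}$, scales $\sigma,\sigma'\in G$ and a sign $\zeta$, all uniformly and independently.
\item With probability $1/2$, probe at $Z$ in direction $e_i$ and set $\hat\ell(u)=2d\,o\,\phi_i(u)$. Otherwise probe at $Z$ in direction $\sigma e_i+\zeta\sigma'e_k$ and set
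\[
\hat\ell(u)=\lambda d^2n^2\,\zeta o^2\,
\frac{\phi_i(u)\phi_k(u)}{\sigma\sigma'}\,
\mathbf 1\bigl\{\sigma=[\phi_i(u)],\ \sigma'=[\phi_k(u)]\bigr\}.
\]
\item Update $\pi$ by a fixed-share step with losses $\hat\ell$ and rate $\eta$.
\end{enumerate}
\end{meta}

\begin{theorem}\label{thm:finite}
Meta-algorithm~\ref{alg:finite} is well defined. On every interval of rounds, its regret against every $u\in\U$ is at most
\[
Cd\log(|\U|T)\Bigl(\frac1\lambda+d\log T\Bigr)+4\eps T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}.

\section{Midpoints to dynamic regret}\label{sec:dyn}

Discretizing $\U^{\rm dyn}_P$ at a single scale and applying Theorem~\ref{thm:finite} loses a power of $T$. We instead organize the domain by scale.

\medskip\noindent\textbf{The tree.}
For $0\le j\le J$, let $\mathcal N_j$ be a maximal subset of $\K$ with pairwise distances greater than $r_j$. Add $d+1$ affinely independent points of $\K$ to $\mathcal N_J$. A node at depth $j$ is a sequence $(v_0,\dots,v_j)$ with $v_k\in\mathcal N_k$ and $\|v_k-v_{k-1}\|\le6r_k$. Its children are its extensions by one point. There is one root, and a volume comparison shows that each internal node has between $1$ and $13^d+d+1\le15^d$ children. Every point of $\mathcal N_J$ is the endpoint $v_J$ of some leaf.

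Each internal node carries a positive distribution on its children. Together they define a distribution $\pi$ on leaves. Let $U$ be the endpoint of a leaf, and let $\E_j$ be conditional expectation under $\pi$ given its ancestor at depth $j$. Put
\[
x=\E_\pi U,\qquad D_j=\E_jU-\E_{j-1}U\quad(1\le j\le J).
\]
Endpoints below a node at depth $j-1$ are within $12r_j$ of $v_{j-1}$, so $\|D_j\|\le24r_j$.

\medskip\noindent\textbf{The ellipsoid.}
Lemma~\ref{lem:ell} below constructs a positive definite matrix $A$ such that
\begin{equation}\label{eq:A}
A^2=\sum_{j=1}^J\E_\pi\frac{D_jD_j^\top}{N_j},
\qquad W_j=A^{-1}D_j,
\qquad N_j=1+\sum_{k\le j}\|W_k\|.
\end{equation}
Subscripts such as $\le j$ denote partial sums. For $\xi\in\Ball$, define
\begin{equation}\label{eq:V}
\theta_j=\frac1{2J}\Bigl(\frac{W_j}{N_j}-\E_{j-1}\frac{W_j}{N_j}\Bigr),
\qquad
V_j(\xi)=\bigl(1+\ip{\theta_{\le j}}\xi\bigr)D_j+\ip{W_{<j}}\xi\,A\theta_j.
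\end{equation}
Both depend on the leaf only through its ancestor at depth $j$. The normalization by $N_j$ makes $V_j$ of order $r_j$, however elongated $A$ is.

\begin{meta}[Multiscale midpoints to two-point feedback]\label{alg:dyn}
The input is a class satisfying $\mathrm M^*(\kappa,\eps)$ with $\kappa\ge10$. Set $\eta=1/(3\cdot10^5\kappa d^4J^2)$ and give each node the uniform distribution. In each round:
\begin{enumerate}
\item Compute $x$ and $A$, and put $B=A/(10J)$. Use coordinates in an orthonormal basis with $Be_i=s_ie_i$. Draw $i\in\{1,\dots,d\}$ uniformly.
\item With probability $1/2$, play a midpoint $m_i$ of the pair $x\pm s_ie_i/(d+1)$, as provided by $\mathrm M^*(\kappa,\eps)$, and set all $\hat\ell_j=0$. With two-point feedback, use $m_i$ for both points.

Otherwise draw $\xi\in\Ball$ uniformly, probe at $Z=x+B\xi$ in direction $e_i$, and set $\hat\ell_j=2d\,o\,V_{j,i}(\xi)$ at every node of depth $j$.
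\item Set $\Phi_J=0$ at the leaves. For $j=J,\dots,1$, each node at depth $j-1$ performs a fixed-share step with rate $\eta/r_j$ and losses $X_j=\hat\ell_j+\Phi_j$ on its children. Its mix loss is its value $\Phi_{j-1}$.
\end{enumerate}
\end{meta}

\begin{theorem}\label{thm:dyn}
Meta-algorithm~\ref{alg:dyn} is well defined. For every $P\ge1$, its regret against every $u\in\U^{\rm dyn}_P$ is at most
\[
Cd^5\log^4T\cdot\kappa P+\eps T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:dyn}.

\section{Full information feedback to two-point feedback}

\begin{theorem}\label{thm:main}
Let $\F$ be any function class and $\bullet\in\{\SB,\TP\}$. For all $1\le S\le T$ and $P\ge2$,
\begin{align*}
\R^\bullet(\F,\U^{\rm sw}_S)
&\le Cd^2\log T\,\bigl(\R^{\FI}(\F,\U^{\rm sw}_S)+Sd\log T\bigr),\\
\R^\bullet(\F,\U^{\rm dyn}_P)
&\le Cd^5\log^4T\,\bigl(\R^{\FI}(\F,\U^{\rm dyn}_P)+P\bigr).
\end{align*}
For $S=1$, the first right-hand side also bounds the minimax adaptive regret with feedback $\bullet$.
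\end{theorem}
\begin{proof}
Take a $1/T$-net of $\K$ with at most $(3T)^d$ points. Let $\U$ consist of the sequences in $\U^{\rm sw}_S$ with values in the net. Rounding a comparator to $\U$ changes its total loss by at most $1$, and $\log(|\U|T)\le CSd\log T$. Theorems~\ref{thm:mid}(a) and~\ref{thm:finite} give the first bound, on every interval. Theorems~\ref{thm:mid}(b) and~\ref{thm:dyn} give the second.
\end{proof}

Adaptive regret is at least static regret, so the theorem also compares the minimax adaptive regrets. The same steps determine the rates themselves.

\begin{corollary}\label{cor:char}
Define
\begin{align*}
\rho_S&=\inf\{S/\lambda+\eps T:\ \lambda\le1,\ \F\text{ satisfies }\mathrm M(\lambda,\eps)\},\\
\rho^*_P&=\inf\{\kappa P+\eps T:\ \kappa\ge10,\ \F\text{ satisfies }\mathrm M^*(\kappa,\eps)\}.
\end{align*}
For each $\bullet\in\{\FI,\SB,\TP\}$, $1\le S\le T$ and $P\ge2$,
\begin{align*}
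c\rho_S&\le\R^\bullet(\F,\U^{\rm sw}_S)+S\le Cd^3\log^2T\cdot\rho_S,\\
c\rho^*_P&\le\R^\bullet(\F,\U^{\rm dyn}_P)+P\le Cd^5\log^4T\cdot\rho^*_P.
\end{align*}
\end{corollary}

The lower bounds follow from Theorem~\ref{thm:mid}, and the upper bounds from Theorems~\ref{thm:finite} and~\ref{thm:dyn}. Some restriction on the comparators is necessary.

\begin{theorem}\label{thm:limit}
For $d=3$ and every perfect cube $T\ge8$, there are $\K$, $\F$ and a finite set $\U\subset\K^T$ such that
\[
\R^{\FI}(\F,\U)\le1,
\qquad
\min\{\R^{\SB}(\F,\U),\R^{\TP}(\F,\U)\}\ge cT^{1/6}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:limit}.

\section{Applications}

Theorem~\ref{thm:main} transfers every full-information bound for these notions of regret. It is often just as quick to check the midpoint conditions. Write $\delta=f(y)-f(z)$, and suppose that every pair has a point $m$ with
\begin{equation}\label{eq:power}
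f(m)\le\tfrac12(f(y)+f(z))-a|\delta|^q\qquad(f\in\F),
\end{equation}
where $a>0$ and $q\ge2$. For $q=2$ this is $\mathrm M(a,0)$. For $q>2$ it gives $\mathrm M\bigl(\lambda,\lambda(\lambda/a)^{2/(q-2)}\bigr)$ for every $\lambda$. Since $|\delta|\le\|y-z\|$, it also gives $\mathrm M^*\bigl(\kappa,\kappa^{-1}(a\kappa)^{-1/(q-1)}\bigr)$ for every $\kappa$. Optimizing yields the following two-point rates for $2\le P\le T$. We suppress the dependence on $a,q$ and polynomial factors in $d$ and $\log T$.
\begin{center}
\begin{tabular}{lcc}
\toprule
&Static and adaptive&Dynamic\\
\midrule
$q=2$&$1$&$T^{1/3}P^{2/3}$\\
$q>2$&$T^{\frac{q-2}{2q-2}}$&$T^{\frac{q-1}{2q-1}}P^{\frac q{2q-1}}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Exp-concave and mixable losses:}
If $\F$ is $\alpha$-mixable with $\alpha\le1$, some $m$ satisfies $e^{-\alpha f(m)}\ge\frac12(e^{-\alpha f(y)}+e^{-\alpha f(z)})$ for all $f$. Since $\alpha^{-1}\log\cosh(\alpha\delta/2)\ge\alpha\delta^2/9$, condition \eqref{eq:power} holds with $q=2$. This includes exp-concave losses and Lipschitz strongly convex losses. Thus the dynamic rate of \cite{BW,ZZS} needs only two values per round, with feasible actions on any convex body and without smoothness. For these classes it improves the two-point rate $\sqrt{TP}$ of \cite{ZWZZ,PA}.

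\medskip\noindent\textbf{Uniformly convex losses:}
If $f(\frac{y+z}2)\le\frac12(f(y)+f(z))-a\|y-z\|^q$ for all $f\in\F$, then \eqref{eq:power} holds with the ordinary midpoint.

\medskip\noindent\textbf{Curved domains:}
Suppose that $\K$ contains the ball of radius $a_1\|y-z\|^q$ around $(y+z)/2$ for all $y,z\in\K$. Suppose also that all losses decrease at rate at least $a_2$ along a common unit vector $e$. Then $m=(y+z)/2+a_1\|y-z\|^qe$ gives \eqref{eq:power} with $a=a_1a_2$. The losses may be linear. The static exponent is the one obtained in \cite{TI} for stochastic losses with gradient feedback.

\section{Conclusions}

For every class of Lipschitz convex losses, two values per round give the full-information rate for the standard notions of regret, up to polynomial factors in $d$ and $\log T$ and the stated additive terms. The rate is determined by how much one can improve on the average loss of two points.

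We have not optimized the powers of $d$. We also leave open efficient implementations, adaptation to an unknown path-length, and the range $0<P<2$.

\appendix

\section{Proof of Theorem~\ref{thm:mid}}\label{app:mid}

\begin{lemma}\label{lem:block}
Let $r=\|y-z\|$, $\rho\ge r>0$, $\eps>0$ and $\lambda=1/(2048\rho)$. Suppose that $y,z$ have no $(\lambda,\eps)$-midpoint, and let $k\ge1$ be an integer with $k\rho/\eps\le T$. Then the minimax full-information regret is at least $k\rho$ against comparators with at most $k$ pieces and path-length at most $(k-1)r+1$.
\end{lemma}
\begin{proof}
Put $\delta_f=f(y)-f(z)$ and
\[
\psi_f(m)=f(m)-\tfrac12(f(y)+f(z))+\lambda\delta_f^2.
\]
The relatively open sets $\{\psi_f>\eps\}$ cover $\K$, so finitely many of them do. Each $\psi_f$ is convex. The minimax theorem gives a finitely supported distribution $p$ on $\F$ with $\E_p\psi_f(m)>\eps$ for every $m$. Let $v=\E_p\delta_f^2$. Taking $m=(y+z)/2$ shows that $\lambda v>\eps$. Also,
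\begin{equation}\label{eq:risk}
\E_pf(m)\ge\tfrac12\E_p(f(y)+f(z))-\lambda v\qquad(m\in\K).
\end{equation}

Set $R=32\rho$ and $n=\lceil R^2/v\rceil$. Since $v\le r^2\le R^2$, we have $R^2\le nv\le2R^2$. Hence $n\le2R^2\lambda/\eps=\rho/\eps$.

Draw a block of $n$ independent losses from $p$, and let $Y$ be the sum of their $\delta_f$. Then $\E Y^2\ge nv\ge r^2$. The centered summands are bounded by $2r$, so with $w=\operatorname{Var}Y$,
\[
\E Y^4\le8\bigl((\E Y)^4+3w^2+4r^2w\bigr)\le56(\E Y^2)^2.
\]
H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge R/8$. On the block, the better of $y,z$ beats their average by $|Y|/2$. By \eqref{eq:risk}, every agent has expected regret against it of at least
\[
R/16-\lambda nv\ge R/16-2\lambda R^2=\rho.
\]

Concatenate $k$ independent blocks. On each of the first $k-1$, let the comparator use the better of $y,z$. On the last, let it use a minimizer $u^*\in\K$ of that block's total loss. Fill any remaining rounds with independent uniform draws from the last block, and keep the comparator at $u^*$. Since $u^*$ minimizes their conditional mean, these rounds add nonnegative expected regret. The comparator has the required number of pieces and path-length. The random losses are independent of the agent, so some fixed sequence gives regret at least $k\rho$.
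\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
A pair $y=z$ has the midpoint $y$. Suppose that a pair at distance $r\in(0,1]$ lacks the claimed midpoint.

For (a), apply Lemma~\ref{lem:block} with $\rho=Q/S\ge1$, $\eps=Q/T$ and $k=S$. It gives $\R^{\FI}(\F,\U^{\rm sw}_S)\ge Q$, a contradiction.

For (b), take $\rho=2Qr/P\ge r$, $\eps=2Q/T$ and $k=\lceil P/(2r)\rceil$. Since $P\ge2$, we have $Q\le k\rho\le2Q$ and $(k-1)r+1\le P$. The lemma gives $\R^{\FI}(\F,\U^{\rm dyn}_P)\ge Q$, again a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Decreasing $\lambda$ preserves $\mathrm M(\lambda,\eps)$. We work with the reduced value $\lambda\le1/(5dn)$.

\medskip\noindent\textbf{The fixed point.}
Let $\mathcal M(x,z)$ be the set of $(\lambda,\eps)$-midpoints of $x,z$. It is nonempty, compact and convex, and its graph is closed. The same holds for the correspondence $x\mapsto\sum_u\pi(u)\mathcal M(x,u_t)$ from $\K$ to $\K$. Kakutani's theorem gives the point required in Step~1. In particular, $\E_\pi\phi=0$ and $\|\phi\|\le2$.

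\medskip\noindent\textbf{The minorant.}
Fix a round, write $f=f_t$, and condition on the past and on $Z$. Put
\[
g=\nabla f(Z),\qquad \psi(a)=a+\lambda a^2,\qquad \ell(u)=\psi(\ip g{\phi(u)}).
\]
Let $\delta=f(u_t)-f(x)$ and $a_0=\delta-2\lambda\delta^2$. Since $\|Z-x\|\le\tau$, convexity and the midpoint inequality give
\[
\ip g{\phi(u)}\le2(f(m(u))-f(x))+4\tau\le a_0+2\eps+4\tau.
\]
On $[-2,2]$ the derivative of $\psi$ lies in $[0,2]$. Also $a_0^2\le(1+2\lambda)^2\delta^2\le2\delta^2$, so $\psi(a_0)\le\delta$. Therefore
\begin{equation}\label{eq:minor}
\ell(u)\le f(u_t)-f(x)+4\eps+8\tau.
\end{equation}
Because $\E_\pi\phi=0$ and $\E_\pi\phi\phi^\top$ is diagonal,
\begin{equation}\label{eq:surplus}
\E_\pi\ell=\lambda\,\E_\pi\sum_ig_i^2\phi_i^2.
\end{equation}

\medskip\noindent\textbf{The estimate.}
The first kind of probe contributes $\ip g\phi$ to $\E\hat\ell$ and $2d\sum_ig_i^2\phi_i^2$ to $\E\hat\ell^2$. For the second kind, including when $i=k$,
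\[
\E_\zeta[\zeta o^2]=2\sigma\sigma'g_ig_k,
\qquad
\E_\zeta o^4\le16\,\E_\zeta o^2=16(\sigma^2g_i^2+\sigma'^2g_k^2).
\]
It thus contributes $\lambda\ip g\phi^2$ to $\E\hat\ell$. Its contribution to $\E\hat\ell^2$ is at most
\[
16\lambda^2d^3n^2\sum_i[\phi_i]^2g_i^2
\le\frac{16d}{25}\Bigl(4\sum_ig_i^2\phi_i^2+T^{-2}\Bigr).
\]
Together with \eqref{eq:surplus} and $\eta=\lambda/(5d)$, this shows that
\[
\E\hat\ell=\ell,\qquad \eta\,\E\,\E_\pi\hat\ell^2\le\E_\pi\ell+T^{-2}.
\]
Pathwise, $|\hat\ell|\le\max\{4d,16\lambda d^2n^2\}\le4dn\le1/\eta$.

\medskip\noindent\textbf{Regret.}
By Lemma~\ref{lem:share}, for every interval $I$,
\[
-\sum_{t\in I}\hat\ell_t(u)\le\frac{\log(|\U|T)+2}\eta
+\sum_{t\in I}\bigl(\eta\E_{\pi_t}\hat\ell_t^2-\E_{\pi_t}\hat\ell_t\bigr).
\]
The last sum has expectation at most $1$. The payment in each round is at most $f(x)+2\tau$. By \eqref{eq:minor} and the convention of Section~\ref{sec:tools}, the regret on $I$ is at most
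\[
\frac{5d}\lambda\bigl(\log(|\U|T)+2\bigr)+4\eps T+2.
\]
The reduction of $\lambda$ increased $1/\lambda$ by at most $5dn$, which gives the theorem.\qed

\section{Proof of Theorem~\ref{thm:dyn}}\label{app:dyn}

We first construct the ellipsoid, then analyze the tree, and then bound the terms arising in one round. Write $\theta=\theta_{\le J}$.

\begin{lemma}\label{lem:ell}
Equation \eqref{eq:A} has a positive definite solution. For any such solution, $\|\theta_{\le j}\|\le1$ for all $j$, and
\[
\E_\pi[(U-x)\theta^\top]=\frac A{2J}=5B,
\qquad x+5B\Ball\subseteq\K,
\qquad \sum_j\E_\pi\|W_j\|\le2dJ.
\]
\end{lemma}
\begin{proof}
For $\Sigma\succ0$, let $\Psi(\Sigma)$ be the right-hand side of the matrix equation in \eqref{eq:A}, evaluated at $A=\Sigma^{1/2}$. The map $\Psi$ is continuous. It is increasing in the positive semidefinite order, because increasing $\Sigma$ decreases each $N_j$. Moreover,
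\[
\Psi(\Sigma)\preceq\Sigma_0:=\sum_j\E_\pi D_jD_j^\top=\operatorname{Cov}_\pi(U).
\]
The matrix $\Sigma_0$ is positive definite, since every point of $\mathcal N_J$ has positive probability. Let $N^*\ge1$ be the largest value of $N_J$ when $\Sigma=\Sigma_0$, and put $\Sigma_1=\Sigma_0/(N^*)^2$. At $\Sigma_1$, all $N_j$ are at most $(N^*)^2$, so $\Psi(\Sigma_1)\succeq\Sigma_1$. The iterates of $\Psi$ from $\Sigma_1$ increase and are bounded. Their limit is a positive definite fixed point, whose square root we take as $A$.

We have $\|\theta_j\|\le1/J$. Both $(D_j)$ and $(\theta_j)$ are martingale differences, so $\E_\pi\theta=0$ and
\[
\E_\pi[(U-x)\theta^\top]=\sum_j\E_\pi D_j\theta_j^\top
=\frac1{2J}\sum_j\E_\pi\frac{D_jD_j^\top}{N_j}A^{-1}=\frac A{2J}.
\]
For $\xi\in\Ball$, it follows that $x+5B\xi=\E_\pi[(1+\ip\theta\xi)U]$. This is a convex combination of points of $\K$.

Finally, \eqref{eq:A} gives $\sum_j\E_\pi\|W_j\|^2/N_j=d$. With $w=\sum_j\|W_j\|$, Cauchy--Schwarz gives
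\[
\sum_j\frac{\|W_j\|^2}{N_j}\ge\frac{w^2}{J(1+w)}\ge\frac{w-1}J.
\]
Hence $\E_\pi w\le dJ+1$.
\end{proof}

In particular, all points used by the algorithm lie in $\K$.

\begin{lemma}\label{lem:tree}
For $P\ge1$ and $u\in\U^{\rm dyn}_P$, there are leaves $\omega_t$, depending only on $u$, whose endpoints are within $2/T$ of $u_t$ and which have the following property. If $|\hat\ell_{t,j}|\le r_j/(40\eta)$ for all $t,j$, and $\hat\ell_t=\sum_j\hat\ell_{t,j}$, then
\[
\sum_t\bigl(\E_{\pi_t}\hat\ell_t-\hat\ell_t(\omega_t)\bigr)
\le\frac{CdJ^2P}\eta+16\eta\sum_t\sum_j\frac{\E_{\pi_t}\hat\ell_{t,j}^2}{r_j}.
\]
\end{lemma}
\begin{proof}
Initially let each $v_j$ be a nearest point of $\mathcal N_j$ to $u_1$. At time $t$, if $\|v_j-u_t\|>2r_j$ for some $j$, take the smallest such $j$ and reset $v_j,\dots,v_J$ to nearest points to $u_t$. After this, $\|v_j-u_t\|\le2r_j$ for all $j$. Thus $\|v_j-v_{j-1}\|\le6r_j$, and the sequence is a leaf $\omega_t$.

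Level $j$ triggers a reset only if the comparator has moved more than $r_j$ since $v_j$ was last set. So the ancestor of $\omega_t$ at depth $j$ changes at most $\sum_{k\le j}P/r_k\le2P/r_j$ times. The rounds therefore split into at most $3P/r_j$ intervals on which it is constant.

Along any leaf, $\Phi_0-\hat\ell=\sum_j(\Phi_{j-1}-X_j)$. Apply Lemma~\ref{lem:share} to the $j$th term on each of these intervals:
\begin{equation}\label{eq:tel}
\sum_t\bigl(\Phi_{t,0}-\hat\ell_t(\omega_t)\bigr)
\le\sum_{j=1}^J\frac{3P}{r_j}\cdot\frac{r_j}\eta\bigl(\log(15^dT)+2\bigr)
\le\frac{CdJ^2P}\eta.
\end{equation}

Now fix a round. A mix loss lies between the smallest and largest loss, so backward induction gives $|X_j|\le r_j/(20\eta)$. By Lemma~\ref{lem:share},
\[
\E_{j-1}X_j-\frac\eta{r_j}\E_{j-1}X_j^2\le\Phi_{j-1}\le\E_{j-1}X_j.
\]
Put $\chi_j=(\E_\pi X_j^2/r_j)^{1/2}$ and $\chi_{J+1}=0$. Averaging the lower bounds and summing over $j$ gives
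$\Phi_0\ge\E_\pi\hat\ell-\eta\sum_j\chi_j^2$.
The same display gives $|\Phi_{j-1}|\le\frac{21}{20}\E_{j-1}|X_j|$. Since $X_j=\hat\ell_j+\Phi_j$ and $21/(20\sqrt2)<3/4$,
\[
\chi_j\le(\E_\pi\hat\ell_j^2/r_j)^{1/2}+\tfrac34\chi_{j+1}.
\]
The triangle inequality in $\ell_2$ yields $\sum_j\chi_j^2\le16\sum_j\E_\pi\hat\ell_j^2/r_j$. Combine this with \eqref{eq:tel}.
\end{proof}

For the next lemma, fix a round and condition on the past. Let $f=f_t$, let $\xi$ be uniform on $\Ball$, and put $Z=x+B\xi$. Define two numbers and a function on leaves:
\[
\Theta=\E\ip{\nabla f(Z)}{Z-x},\qquad
\Gamma=\sum_is_i\,\E(\partial_if(Z))^2,\qquad
\ell=\E\bigl[(1+\ip\theta\xi)\ip{\nabla f(Z)}{U-x}\bigr].
\]
Here $\E$ averages over the randomness of the round, with the leaf held fixed.

\begin{lemma}\label{lem:round}
We have $\Theta\ge0$, and the following hold.
\begin{enumerate}
\item[(a)] $\E_\pi\ell=5\Theta$, and $\ell\le f(U)-f(x)+2\Theta$ at every leaf.
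\item[(b)] $\E\sum_j\hat\ell_j=\ell$ at every leaf.
\item[(c)] $|\hat\ell_j|\le144\,d\,r_j$, and $\E\sum_j\E_\pi\hat\ell_j^2/r_j\le8640\,d^2J^2\Gamma$.
\item[(d)] The expected payment is at most $f(x)+\frac52\Theta+\frac\eps2-\Gamma/(2\kappa d^2)+\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be a subgradient of $f$ at $x$, and set
\[
H(\xi)=f(x+B\xi)-f(x)-\ip g{B\xi}.
\]
This function is convex and nonnegative, with $H(0)=0$. Since $\E\xi=0$,
\begin{equation}\label{eq:H}
0\le\E f(Z)-f(x)=\E H(\xi)\le\E\ip{\nabla H(\xi)}\xi=\Theta.
\end{equation}

(a) By Lemma~\ref{lem:ell}, $\E_\pi\ell=\E\ip{\nabla f(Z)}{5B\xi}=5\Theta$. Put
$b(Z)=f(x)-f(Z)-\ip{\nabla f(Z)}{x-Z}$.
Then $b\ge0$, and $\E b\le\Theta$ by \eqref{eq:H}. Convexity gives
\[
\ip{\nabla f(Z)}{U-x}\le f(U)-f(x)+b(Z).
\]
Multiply by $1+\ip\theta\xi$, which lies in $[0,2]$ and has mean one, and take expectations.

(b) The function $F(\xi)=f(x+B\xi)$ is Lipschitz, and the law of $\xi$ is rotation invariant. Differentiating along rotations in a coordinate plane gives $\E[\xi_i\partial_kF]=\E[\xi_k\partial_iF]$. As $B$ is a multiple of $A$, for all vectors $p,q$ we obtain
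\begin{equation}\label{eq:swap}
\E\bigl[\ip p\xi\ip{\nabla f(Z)}{Aq}\bigr]
=\E\bigl[\ip q\xi\ip{\nabla f(Z)}{Ap}\bigr].
\end{equation}
Using $U-x=\sum_jD_j=\sum_jAW_j$, expand
\[
(1+\ip\theta\xi)(U-x)
=\sum_j(1+\ip{\theta_{\le j}}\xi)D_j+\sum_j\ip{\theta_j}\xi\,AW_{<j}.
\]
Pair this with $\nabla f(Z)$, take expectations, and apply \eqref{eq:swap} to each term of the second sum. By \eqref{eq:V}, the result is $\ell=\sum_j\E\ip{\nabla f(Z)}{V_j(\xi)}$. Each coordinate is probed with probability $1/(2d)$, which proves (b).

(c) We have $|\ip{W_{<j}}\xi|\le N_{j-1}\le N_j$, and $N_{j-1}$ is determined at depth $j-1$. Hence, uniformly in $\xi$,
\[
|V_{j,i}(\xi)|\le2|D_{j,i}|+\tfrac12\bigl(|D_{j,i}|+\E_{j-1}|D_{j,i}|\bigr)\le72r_j.
\]
This gives the pathwise bound. Since $D_{j,i}=10Js_iW_{j,i}$, Lemma~\ref{lem:ell} also gives
\[
\sum_j\frac{\E_\pi V_{j,i}(\xi)^2}{r_j}
\le216\sum_j\E_\pi|D_{j,i}|\le4320\,dJ^2s_i.
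\]
Multiply by $2d(\partial_if(Z))^2$, take expectations, and sum over $i$.

(d) We compare $\partial_if(Z)$ with the slope between the two points $x\pm s_ie_i/(d+1)$.

The ball of radius $d/(d+1)$ around $\pm e_i/(d+1)$ lies in $\Ball$. Jensen's inequality, $H\ge0$ and \eqref{eq:H} give
\begin{equation}\label{eq:pair}
0\le H\bigl(\pm e_i/(d+1)\bigr)\le(1+1/d)^d\,\E H\le3\Theta.
\end{equation}
On a chord of $\Ball$, the total variation of a nonnegative convex function is at most the sum of its endpoint values. Integrate this over the chords parallel to $e_i$ and use the divergence theorem:
\[
\int_\Ball|\partial_iH|\le\int_{\partial\Ball}H\,|\xi_i|
\le\int_{\partial\Ball}H
=\int_\Ball\bigl(d\cdot H+\ip{\nabla H}\xi\bigr).
\]
By \eqref{eq:H}, this says that $s_i\,\E|\partial_if(Z)-g_i|\le(d+1)\Theta$.

Let $q_i\in[-1,1]$ be the difference quotient of $f$, in direction $e_i$, between $x\pm s_ie_i/(d+1)$. By \eqref{eq:pair}, $s_i|q_i-g_i|\le\frac32(d+1)\Theta$. Since $a^2\le b^2+2|a-b|$ for $a,b\in[-1,1]$,
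\[
s_i\,\E(\partial_if(Z))^2\le s_iq_i^2+5(d+1)\Theta.
\]
The midpoint inequality, \eqref{eq:pair} and $\kappa\ge10$ now give
\[
f(m_i)\le f(x)+3\Theta-\frac{2s_iq_i^2}{\kappa(d+1)}+\eps
\le f(x)+4\Theta-\frac{s_i\,\E(\partial_if(Z))^2}{\kappa d}+\eps.
\]
Averaged over $i$, a midpoint costs at most $f(x)+4\Theta+\eps-\Gamma/(\kappa d^2)$. By \eqref{eq:H}, a probe costs at most $f(x)+\Theta+\tau$ in expectation. Each occurs with probability $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Take the leaves $\omega_t$ from Lemma~\ref{lem:tree}, with endpoints $U(\omega_t)$. Lemma~\ref{lem:round}(a) gives
\[
f_t(x_t)-f_t(U(\omega_t))\le\E_{\pi_t}\ell_t-\ell_t(\omega_t)-3\Theta_t,
\]
where $x_t$ is the mean $x$ in round $t$. Add part (d) and use $\Theta_t\ge0$. The conditional expected regret against $U(\omega_t)$ is at most
\[
\E_{\pi_t}\ell_t-\ell_t(\omega_t)+\frac\eps2-\frac{\Gamma_t}{2\kappa d^2}+\tau.
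\]
Since $144d\le1/(40\eta)$, Lemma~\ref{lem:tree} applies. Take expectations in it and use parts (b) and (c). Replacing $U(\omega_t)$ by $u_t$ costs at most $2$ in total, and the terms involving $\tau$ cost at most $1$. The regret against $u$ is therefore at most
\[
\frac{CdJ^2P}\eta+\frac{\eps T}2+3
+\Bigl(16\cdot8640\,\eta d^2J^2-\frac1{2\kappa d^2}\Bigr)\E\sum_t\Gamma_t.
\]
The last coefficient is negative by the choice of $\eta$, and the first term is at most $Cd^5J^4\kappa P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We use the product of the unit disc and $[-1,1]$, with $2$-Lipschitz losses. Rescaling to our normalization divides all regrets by an absolute constant.

Let $T=n^3$ and $M=32n$. Put $s=1-\cos(\pi/M)\in[4/M^2,5/M^2]$, and let $w_1,\dots,w_M$ be equally spaced unit vectors in the plane. The $M$ caps $\{y:\ip{w_b}y>1-s\}$ of the disc are disjoint. The class consists of the functions
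\[
f_{a,\sigma}(y,z)=\sum_{b\ne a}\bigl(\ip{w_b}y-1+s\bigr)_++\frac s4\sigma z,
\qquad a\in\{1,\dots,M\},\ \sigma\in\{\pm1\}.
\]
The subgradient oracle uses zero for each vanishing term of the sum. Divide time into $n^2$ blocks of length $n$. Let $\U$ consist of the sequences that are constant on each block, with values of the form $(w_b,(-1)^b)$.

\medskip\noindent\textbf{Full information.}
Write $f_t=f_{a_t,\sigma_t}$ and play $(0,(-1)^{a_{t-1}})$, with $a_0$ arbitrary. The regret in round $t$ against $(w_b,(-1)^b)$ is at most
\[
\tfrac s2\mathbf 1[a_{t-1}\ne b]-s\mathbf 1[a_t\ne b].
\]
The sum over a block is at most $s/2$. The total regret is at most $n^2s/2\le1$.

\medskip\noindent\textbf{Limited feedback.}
Independently for each block, draw $a$ uniformly. Use the losses $f_{a,\sigma_t}$, where, given $a$, the signs are independent with mean $-\gamma(-1)^a$ and $\gamma=1/(8\sqrt n)$. Compare with $(w_a,(-1)^a)$. If $z_t$ is the average last coordinate of the points played, the expected regret in round $t$ is at least
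\[
\frac{s\gamma}4\bigl(1-\E[(-1)^az_t]\bigr).
\]

Fix the agent's randomness and the earlier blocks. Consider an auxiliary run of this block, with the same signs, in which the sum defining the losses also includes $b=a$. Its actions depend only on the signs. The two possible laws of a sign have relative entropy at most $3\gamma^2$. By Pinsker's inequality, the auxiliary run satisfies $\E[(-1)^az_t]\le\sqrt{3n\gamma^2/2}\le1/4$.

The two runs agree unless the auxiliary run plays a point in cap $a$. Given the signs and the parity of $a$, the index $a$ is uniform on $M/2$ values, and at most $2n$ caps are visited. So the runs differ with probability at most $4n/M=1/8$. In the true run, $\E[(-1)^az_t]\le1/4+2/8=1/2$.

The total expected regret is thus at least $Ts\gamma/8\ge c\sqrt n=cT^{1/6}$. The losses were drawn independently of the agent, so some fixed sequence attains this bound.\qed

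\end{document}
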